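# Smallest Contrastive Explanations with Complex Hypotheses: Tight Bounds for Concept Foils in $\mathcal{EL}$ and $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive explanation for "why is $x$ a $C$ rather than a $D$?" compares a justification of the fact with an abductive justification of the foil. Mahmood, Sharma, Ngonga Ngomo and Tiwari state that deciding the existence of an explanation of size or divergence at most $n$ is NP-complete in $\mathcal{EL}$ and ExpTime-complete in $\mathcal{ALC}$. Their definitions admit complex concepts in hypotheses, which their upper bounds do not take into account. We determine the complexity under these definitions. In $\mathcal{EL}$, the problem is ExpTime-complete. It becomes PSpace-complete under a unary bound on the role depth of hypotheses, and NP-complete under a fixed bound. In $\mathcal{ALC}$, it is NExpTime-complete, where the upper bound for divergence assumes that $C$ occurs at most once in each ABox assertion. All lower bounds hold for $n=1$, and even for distinguishing optimum $1$ from optimum above $|\mathcal K|^{1-\varepsilon}$, where $|\mathcal K|$ is the number of axioms.

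**Keywords:** Description logic · Contrastive explanations · Abduction · Justifications · Complexity

## 1 Introduction

Description logics (DLs) [1] come with two established explanation services. Justifications single out the axioms of a knowledge base (KB) that are responsible for an entailment. Abduction proposes assertions that would bring about a missing entailment. Following Lipton [11], Mahmood et al. [14] combine the two. Their contrastive explanations (CEs) list the axioms on which the reasons for a true *fact* and for an expected *foil* differ. A CE is thus small when the foil needs most of the axioms that the fact needs.

**Example 1.** Consider the assertions $\mathsf{wrote}(x,y)$, $\mathsf{Paper}(y)$, $\mathsf{Staff}(x)$ and the inclusions
$$\exists\mathsf{wrote}.\mathsf{Paper}\sqsubseteq\mathsf{Author},\quad \mathsf{Author}\sqcap\mathsf{Staff}\sqsubseteq\mathsf{Speaker},\quad \mathsf{Author}\sqcap\exists\mathsf{leads}.\mathsf{Group}\sqsubseteq\mathsf{Chair}.$$
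Why is $x$ a speaker rather than a chair? The hypothesis $\mathsf{Chair}(x)$ reuses nothing and gives a CE of size 6. The complex hypothesis $(\exists\mathsf{leads}.\mathsf{Group})(x)$ reuses the three axioms on authorship and gives a CE of size 4. □

The main complexity result of [14], its Theorem 1, states that the existence of a CE of size or divergence at most $n$ is NP-complete for concept foils in $\mathcal{EL}$. Its Theorem 5 states ExpTime-completeness for $\mathcal{ALC}$. Both membership arguments range over all hypotheses with few assertions. This is adequate for *flat* hypotheses, which contain no complex concepts. However, the definitions in [14] allow arbitrary concepts, and a single assertion can be very long. We show that this changes the complexity, and we also strengthen the result for flat hypotheses. Our contributions, all for concept foils, are the following.

- In $\mathcal{EL}$, the problem is ExpTime-complete. Hence the NP bound of [14] fails for unrestricted hypotheses unless NP = ExpTime. The problem is PSpace-complete under a unary bound on their role depth, and NP-complete for flat hypotheses and for every fixed depth.
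- Each of these lower bounds holds for $n=1$, with a gap of $|\mathcal K|^{1-\varepsilon}$. For unrestricted hypotheses, this rules out polynomial-time approximation unconditionally.
- Smallest CEs in $\mathcal{EL}$ may need hypotheses of doubly exponential length. Verifying that a CE has minimum size or divergence is ExpTime-complete, which answers a question from [14] for this logic.
- In $\mathcal{ALC}$, the problem is NExpTime-complete, with the same gap. For divergence, our upper bound assumes that the fact concept occurs at most once in each ABox assertion.

Sections 2 and 3 fix the definitions, Section 4 contains the results and their proofs, and Section 5 lists open problems.

**Related Works.** The lower bound for $\mathcal{EL}$ in [14] comes from the NP-hardness of finding small justifications [2]. Deciding whether an axiom occurs in some justification is NP-hard as well [16]. Signature-based abduction in $\mathcal{EL}$ has hypotheses of polynomial size, and its size-restricted version is NP-complete [9]. Koopmann et al. [10] study a different notion of CE, which compares two individuals. They obtain ExpTime and coNExpTime bounds for minimizing *conflicts* in $\mathcal{EL}_\bot$ and $\mathcal{ALC}$ when fresh individuals are allowed. Our $\mathcal{EL}$ bounds use neither inconsistency, nor fresh individuals, nor a restricted signature.

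We borrow several ideas. Summarizing an $\mathcal{EL}$ concept by its consequences under several TBoxes comes from work on conservative extensions [13]. Our treatment of $\mathcal{ALC}$ starts from the literature on separating concepts [7, 8]. In particular, Jung et al. [8] characterize $\mathcal{ALCI}$-separability without helper symbols through homomorphisms, bisimulations, and types that have only one realization up to bisimilarity. Claim 4 follows their pattern, and our lower bound uses such types. Comparing the leaves of an exponential tree through a fixed pattern is familiar from query answering [12].

## 2 Preliminaries

We use the standard syntax and semantics of $\mathcal{ALC}$ [1], without the unique name assumption. Its fragment $\mathcal{EL}$ has the constructors $\top$, $\sqcap$ and $\exists r.E$. A KB $\mathcal K=\mathcal T\cup\mathcal A$ consists of a TBox of general concept inclusions (GCIs) and an ABox of assertions $E(a)$ and $r(a,b)$. An assertion is *flat* if it is a role assertion or its concept is a name. The *signature* of $\mathcal K$ comprises its concept, role and individual names, and $|\mathcal K|$ is its number of axioms. The *role depth* of a concept is the nesting depth of its quantifiers.

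Entailment is in P for $\mathcal{EL}$ and in ExpTime for $\mathcal{ALC}$, and consistent $\mathcal{ALC}$ KBs have finite models [1]. Bisimilar elements satisfy the same $\mathcal{ALC}$ concepts. The converse holds between $\omega$-saturated interpretations, which include the finite ones [3].

**Reasoning Problems in DLs.** A *justification* for an assertion $P$ in $\mathcal K$ is a subset-minimal $\mathcal J\subseteq\mathcal K$ with $\mathcal J\models P$. A *hypothesis* for $Q$ is a subset-minimal set $\mathcal H$ of assertions over the signature of $\mathcal K$ such that $\mathcal K\cup\mathcal H$ is consistent and entails $Q$. An *abductive justification* for $Q$ is a justification for $Q$ in $\mathcal K\cup\mathcal H$, for some hypothesis $\mathcal H$.

By minimality, such a justification contains all of $\mathcal H$. Abductive justifications are therefore exactly the sets $\mathcal J_t\cup\mathcal H$, with $\mathcal J_t\subseteq\mathcal K$ and $\mathcal H$ over the signature of $\mathcal K$, that satisfy:

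- **(H1)** $\mathcal J_t\cup\mathcal H\models Q$;
- **(H2)** $(\mathcal J_t\setminus\{\alpha\})\cup\mathcal H\not\models Q$ for all $\alpha\in\mathcal J_t$;
- **(H3)** $\mathcal K\cup(\mathcal H\setminus\{h\})\not\models Q$ for all $h\in\mathcal H$;
- **(H4)** $\mathcal K\cup\mathcal H$ is consistent.

These conditions imply $\mathcal H\cap\mathcal K=\emptyset$.

## 3 Contrastive Explanations in Description Logics

### 3.1 Explanations for Concept Contrasts

A *contrastive question* (CQ) with a concept foil is a pair $(C(x),D(x))$ over the signature of $\mathcal K$ with $\mathcal K\models C(x)$ and $\mathcal K\not\models D(x)$. Let $\alpha[C\mapsto D]$ be the result of replacing every occurrence of $C$ in $\alpha$ by $D$. For sets $X,Y$ of axioms, put
$$X\setminus_{CD}Y=\{\alpha\in X\mid \alpha\notin Y\text{ and }\alpha[C\mapsto D]\notin Y\},$$
and define $\setminus_{DC}$ symmetrically. Definition 5 of [14] prints "or" in place of "and" and leaves the reverse direction implicit. We follow the reading that its examples and proofs require.

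**Definition 1 ([14]).** Let $\mathcal J_P$ be a justification for $C(x)$, and let $\mathcal J_t\cup\mathcal H$ be an abductive justification for $D(x)$. The resulting *CE* is
$$\mathcal E=\langle\mathcal E_{\rm fact},\mathcal E_{\rm foil+},\mathcal E_{\rm foil-}\rangle=\langle\mathcal J_P\setminus_{CD}\mathcal J_t,\ \mathcal J_t\setminus_{DC}\mathcal J_P,\ \mathcal H\rangle .$$
Its *size* is the total number of its axioms. With $\mathcal E_{\rm foil}=\mathcal E_{\rm foil+}\cup\mathcal E_{\rm foil-}$, its *divergence* is
$$|(\mathcal E_{\rm fact}\setminus_{CD}\mathcal E_{\rm foil})\cup(\mathcal E_{\rm foil}\setminus_{DC}\mathcal E_{\rm fact})|.$$

As in Definition 6 of [14], hypotheses are consistent with the KB, so there are no conflict sets.

### 3.2 Measuring Contrastive Explanations

Two observations let us treat both measures together.

First, call an assertion $h$ *linked* if $h[D\mapsto C]\in\mathcal K$ or $h=\alpha[C\mapsto D]$ for some $\alpha\in\mathcal K$. Linked assertions have polynomial length. An unlinked member of $\mathcal H$ adds exactly one to each measure and cancels no other axiom. An arbitrary member adds at most one. Hence, replacing unlinked members of $\mathcal H$ by at most as many other assertions increases neither measure, provided (H1)–(H4) are kept.

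Second, call an instance *plain* if $C,D$ are names, the ABox is flat and mentions neither of them, and $\alpha[C\mapsto D]\notin\mathcal K$ for every $\alpha\in\mathcal K$ that mentions $C$. In a plain instance, all members of $\mathcal H$ are unlinked, and no axiom of $\mathcal J_P\setminus\mathcal J_t$ is cancelled. Thus
$$\text{both measures are at least }|\mathcal J_P\setminus\mathcal J_t|+|\mathcal H|,\text{ and both equal }|\mathcal H|\text{ if }\mathcal J_P=\mathcal J_t. \tag{1}$$
Since $\mathcal H\ne\emptyset$, a measure of at most $N$ implies $|\mathcal J_P\setminus\mathcal J_t|<N$.

For $0<\varepsilon<1$, the *$\varepsilon$-gap problem* is to distinguish two kinds of plain instances:

- some CE has size and divergence $1$;
- every CE has size and divergence greater than $|\mathcal K|^{1-\varepsilon}$.

Hardness of this problem implies hardness for the bound $n=1$. In $\mathcal{EL}$, the trivial hypothesis always gives a CE of size at most $|\mathcal K|+1$, so the gap is almost as wide as possible.

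Each of our reductions takes a parameter $N\ge1$. It runs in time polynomial in $N$ and the input length, and produces a plain instance with $|\mathcal K|\le cN$, where $c$ is polynomial in the input length. Positive inputs yield a CE with both measures equal to $1$. For negative inputs, both measures always exceed $N$. Taking $N=\lceil c^{1/\varepsilon}\rceil$ gives $N\ge|\mathcal K|^{1-\varepsilon}$, and hence a reduction to the $\varepsilon$-gap problem.

## 4 Properties of Contrastive Explanations

### 4.1 Contrastive Explanations in $\mathcal{EL}$

**Theorem 1.** *Given an $\mathcal{EL}$ KB, a CQ with a concept foil, and $n\in\mathbb N$, deciding whether there is a CE of size (divergence) at most $n$ is*

*(a) ExpTime-complete if hypotheses may contain arbitrary $\mathcal{EL}$ concepts;*

*(b) PSpace-complete if their role depth is bounded by a number $d$ given in unary;*

*(c) NP-complete if their role depth is bounded by a fixed $d\geq0$, or if they are flat.*

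*In each case, the $\varepsilon$-gap problem is hard for the same class, for every fixed $0<\varepsilon<1$, even with a single individual.*

**Proof.**

**Membership.** Let $\mathsf{Sub}$ be the set of subconcepts of $\mathcal K$ and $D$. For $\mathcal T'\subseteq\mathcal T$ and a concept $E$, let $E^*$ be the conjunction of all $F\in\mathsf{Sub}$ with $\mathcal T'\models E\sqsubseteq F$.

**Claim 1.** *For every $\mathcal{EL}$ ABox $\mathcal B$, individuals $a,b$ and $F\in\mathsf{Sub}$, we have $\mathcal T'\cup\mathcal B\cup\{E(a)\}\models F(b)$ iff $\mathcal T'\cup\mathcal B\cup\{E^*(a)\}\models F(b)$.*

*Proof of Claim.* The "if" direction is immediate. For the converse, let $\mathcal I$ be a model of $\mathcal T'\cup\mathcal B\cup\{E^*(a)\}$ that refutes $F(b)$. Take a model of $\mathcal T'$ with an element $e$ that satisfies $E$ and, within $\mathsf{Sub}$, only the conjuncts of $E^*$. The canonical model of $E$ is one such model.

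Form the disjoint union of the two models, and give $a^{\mathcal I}$ all concept names and outgoing edges of $e$. Whatever $e$ satisfies in $\mathsf{Sub}$ already held at $a^{\mathcal I}$. So, by induction, no concept in $\mathsf{Sub}$ changes its extension. The result therefore satisfies $\mathcal T'$ and refutes $F(b)$. It satisfies $\mathcal B$ and $E(a)$ because $\mathcal{EL}$ concepts are monotone. ◁

Guess $\mathcal J_P$ and $\mathcal J_t$, and check in polynomial time that $\mathcal J_P$ is a justification. Conditions (H1)–(H3) involve only the TBoxes in
$$\mathfrak T=\{\mathcal T,\ \mathcal J_t\cap\mathcal T\}\cup\{(\mathcal J_t\cap\mathcal T)\setminus\{\alpha\}\mid\alpha\in\mathcal J_t\},$$
and (H4) always holds in $\mathcal{EL}$. Define the *profile* of $E$ as
$$\{(\mathcal T',F)\in\mathfrak T\times\mathsf{Sub}\mid\mathcal T'\models E\sqsubseteq F\}.$$
It has at most $m=|\mathfrak T||\mathsf{Sub}|$ elements. By Claim 1, conditions (H1)–(H3) can be checked in polynomial time from the profiles of the concepts in $\mathcal H$. Applying the claim to the ABoxes $\{E(a),E'(a)\}$ and $\{r(b,a),E(a)\}$ also computes the profiles of $E\sqcap E'$ and $\exists r.E$ from those of $E$ and $E'$.

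In a conjunction, the profiles of the prefixes form an increasing chain. Dropping each conjunct that does not enlarge the profile of its prefix leaves at most $m$ conjuncts and preserves the profile. This has two consequences.

1. By (H3), a hypothesis has at most $m$ concept assertions per individual.
2. A profile realized at depth at most $d$ is realized at that depth by a concept whose conjunctions all have at most $m$ conjuncts.

We can thus guess $\mathcal H$ in polynomial space. We write down its role assertions and linked assertions, and record only an individual and a profile for each other assertion. We then check (H1)–(H3), the depth of the explicit assertions, and the bound $n$. In the last check, the assertions given by profiles count as unlinked, which is sound by Section 3.2. It remains to test that the guessed profiles are realizable.

For fixed $d$, the concepts in item 2 have polynomial length and can be guessed. Flat hypotheses are guessed directly. This gives NP.

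For unary $d$, guess the concept depth-first, storing one partial profile and one counter per level. This gives nondeterministic polynomial space, and hence PSpace.

Without a depth bound, close the profiles of $\top$ and of the concept names under $\sqcap$ and $\exists r$. There are at most $2^m$ profiles and exponentially many guesses. This gives ExpTime.

**Hardness.** We first build a frame that is used in all three reductions. Let $\mathcal T_0$ be an $\mathcal{EL}$ TBox whose right-hand sides are conjunctions of concept names. Entailment under such a TBox is computed by unfolding concept assertions into trees and applying the GCIs as rules.

Let $U_1,\dots,U_N,V,W$ be concepts, put $U=U_1\sqcap\dots\sqcap U_N$, and suppose that
$$\mathcal T_0\models U\sqsubseteq V\qquad\text{and}\qquad\mathcal T_0\not\models U\sqsubseteq W.$$
Call the symbols used so far *old*. With new names $C,D,A_k,A'_k$ and new roles $u,v$, define
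$$
\begin{aligned}
V^+&=V\sqcap\exists v.D\sqcap A'_1\sqcap\dots\sqcap A'_N,\\
W^+&=W\sqcap\exists u.C\sqcap A'_1\sqcap\dots\sqcap A'_N,\\
\mathcal F_k&=\{A_k(x),\ \ A_k\sqsubseteq A'_k\sqcap U_k\sqcap\exists u.V^+\sqcap\exists v.W^+\},\\
\mathcal K&=\mathcal T_0\cup\{V^+\sqsubseteq C,\ W^+\sqsubseteq D\}\cup\mathcal F_1\cup\dots\cup\mathcal F_N .
\end{aligned}
$$
Given $\mathcal J_t\cup\mathcal H$, let $\mathcal H^+$ arise from the assertions in this set as follows. For each $j$ such that the GCI of $\mathcal F_j$ is in $\mathcal J_t$, conjoin its right-hand side to every occurrence of $A_j$. Since $A_j$ occurs in no other GCI, this accounts for the whole effect of that GCI.

**Claim 2.** *The pair $(C(x),D(x))$ is a CQ, the instance is plain, and the following hold.*

*(i) The justifications for $C(x)$ are the sets $(\mathcal K\setminus\mathcal T_0)\cup\mathcal T'$, where $\mathcal T'\subseteq\mathcal T_0$ is minimal with $\mathcal T'\models U\sqsubseteq V$.*

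*(ii) Suppose that such a $\mathcal T'$ is also minimal with $\mathcal T'\models U\sqcap E\sqsubseteq W$, for a concept $E$ over the old symbols. Then $\{E(x)\}$ yields a CE of size and divergence $1$.*

*(iii) Let $\mathcal J_t\cup\mathcal H$ be an abductive justification for $D(x)$ such that $\mathcal F_k\subseteq\mathcal J_t$ for some $k$ and $\mathcal T'=\mathcal J_t\cap\mathcal T_0$ is nonempty. Then $\mathcal T'$ is minimal with $\mathcal T'\cup\mathcal H^+\models W(x)$.*

*Proof of Claim.* Plainness holds because every GCI that mentions $D$ also mentions $C$.

Let $\mathcal K'\subseteq\mathcal K$, and let $E$ use only old symbols. In $\mathcal K'\cup\{E(x)\}$, the assertion $C(x)$ can only be derived by $V^+\sqsubseteq C$. The conjuncts $A'_k$ of $V^+$ require all the sets $\mathcal F_k$. The conjunct $\exists v.D$ then holds exactly if $W^+\sqsubseteq D$ is present. The conjunct $V$ depends only on $\mathcal K'\cap\mathcal T_0$ and $U\sqcap E$. So $C(x)$ is entailed iff
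$$\mathcal K'\supseteq\mathcal K\setminus\mathcal T_0\quad\text{and}\quad\mathcal K'\cap\mathcal T_0\models U\sqcap E\sqsubseteq V.$$
Symmetrically, the same holds for $D$ and $W$. Taking $E=\top$ shows that we have a CQ and proves (i). For (ii), take $\mathcal J_t=\mathcal J_P$ and apply (1).

In (iii), $D$ is not asserted at $x$ in $\mathcal H^+$, since otherwise $\mathcal T'$ would be redundant. So $D(x)$ is derived from $W^+(x)$. The conjuncts $A'_j$ do not depend on $\mathcal T'$. Neither does $\exists u.C$: if $V^+\sqsubseteq C$ is in $\mathcal J_t$, then $\mathcal F_k$ supplies it, and otherwise $C$ is never derived. Finally, only $\mathcal T'$ derives old names. Hence a subset $\mathcal T''\subseteq\mathcal T'$ can replace $\mathcal T'$ in the derivation of $D(x)$ iff $\mathcal T''\cup\mathcal H^+\models W(x)$. Now apply (H1) and (H2). ◁

*Case (c).* Given a directed graph and distinct vertices $S_1,T_1,S_2,T_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $S_1$ to $T_1$ and from $S_2$ to $T_2$ [6]. We may assume that each path exists on its own, and that $N\geq2$.

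Add a new path $\pi_1$ from a new vertex $S_0$ to $S_1$, and a new path $\pi_2$ from $T_1$ to $S_2$. Both have $N$ edges. Let $M$ be an inner vertex of $\pi_2$. Read vertices as concept names and edges as inclusions to obtain $\mathcal T_0$, and put
$$U_k=\exists r_1.S_0\sqcap\exists r_2.M,\qquad V=\exists r_1.M\sqcap\exists r_2.T_2,\qquad W=T_2 .$$

Disjoint paths give a simple path from $S_0$ through $M$ to $T_2$. Its edges satisfy Claim 2(ii) with $E=S_0$, which is a flat hypothesis.

Conversely, consider any CE with a measure of at most $N$. By Claim 2(i), $\mathcal J_P$ contains $\pi_1$, $\pi_2$ and all $\mathcal F_k$. By (1), $\mathcal J_t$ contains some $\mathcal F_k$ and an edge of each of $\pi_1$ and $\pi_2$. By Claim 2(iii), $\mathcal J_t\cap\mathcal T_0$ is a simple path ending in $T_2$. No edge enters $\pi_1$ from outside before $S_1$. So this path starts on $\pi_1$ and visits $S_1,T_1,S_2,T_2$ in this order. It contains the required disjoint paths.

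*Cases (a) and (b).* Consider finite trees whose leaves are labelled $L$ and whose inner nodes are binary and labelled from an alphabet $\Gamma$. A nondeterministic tree automaton has leaf states, transitions $(f,q_1,q_2,q)$ and final states.

Deciding whether an automaton rejects some tree is ExpTime-complete [17; 5, Sect. 1.7]. Other ranked alphabets reduce to ours by the usual binary encoding, with ill-formed codes being accepted.

Deciding whether it rejects some tree of height at most $d$, for unary $d$, is PSpace-hard. To see this, take a formula $\exists y_1\forall z_1\cdots\exists y_d\forall z_d\,\varphi$ with $\varphi$ in CNF, and let $\Gamma=\{0,1\}$. Along a branch, the labels give the values of the $y_i$ and the directions give those of the $z_i$. An automaton of polynomial size accepts iff some branch is shorter than $d$, or has length $d$ and falsifies a clause. The rejected trees of height at most $d$ are exactly the winning strategies.

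Given an automaton, use its states and symbols as concept names, and form the following TBox, where $i,j\in\{1,2\}$ and $f\in\Gamma$:
$$
\begin{array}{ll}
\alpha_i:\ L\sqsubseteq Z_i, & L\sqsubseteq q\quad\text{for leaf states }q,\\
f\sqcap\exists l.Z_i\sqcap\exists r.Z_j\sqsubseteq Z_i\sqcap Z_j,\qquad & f\sqcap\exists l.q_1\sqcap\exists r.q_2\sqsubseteq q\quad\text{for transitions }(f,q_1,q_2,q),\\
Z_1\sqcap Z_2\sqsubseteq G, & q\sqsubseteq G\quad\text{for final states }q.
\end{array}
$$
We call $Z_1,Z_2$ *colours* and $\alpha_1,\alpha_2$ *critical*. Applying the other rules to the left-hand side of an axiom shows that no axiom follows from the others.

Let $\mathcal T_0$ be the union of $N$ copies $\mathcal T_1,\dots,\mathcal T_N$ of this TBox over disjoint signatures. For each $\gamma\in\mathcal T_0$, take a new role $s_\gamma$. Define:

- $U_k$ as the conjunction of $\exists s_\gamma.\mathrm{lhs}(\gamma)$ over all $\gamma\in\mathcal T_k$;
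- $V$ as the conjunction of $\exists s_\gamma.\mathrm{rhs}(\gamma)$ over all $\gamma\in\mathcal T_0$;
- $W$ as the conjunction of all copies of $G$ and of $\exists s_\gamma.\mathrm{rhs}(\gamma)$ over all non-critical $\gamma$.

The assumptions of the frame hold. By Claim 2(i), $\mathcal K$ is the only justification for $C(x)$.

A *partial tree* may also have leaves labelled $Z_1$ or $Z_2$. For a leaf $t$, let $E_t$ be its label, and put $E_{f(t,t')}=f\sqcap\exists l.E_t\sqcap\exists r.E_{t'}$. The role depth of $E_t$ is the height of $t$.

Suppose that the automaton rejects a tree $t$. Let $E$ be the conjunction of the $N$ copies of $E_t$. Then $\mathcal T_0\models U\sqcap E\sqsubseteq W$. Each non-critical axiom is needed for its own conjunct of $W$. Without a copy of $\alpha_i$, that copy of $Z_i$ is derived nowhere in $E$. As $t$ is rejected, that copy of $G$ is then not derived at the root. So Claim 2(ii) applies with $\mathcal T'=\mathcal T_0$.

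Conversely, consider a CE with a measure of at most $N$. By (1), $\mathcal F_k\cup\mathcal T_k\subseteq\mathcal J_t$ for some $k$. We work in this copy. Unfold $\mathcal H^+$ into a structure consisting of trees below $x$ and possibly loops at $x$. A partial tree $t$ *fits* at an element if that element satisfies $E_t$ in this structure, before any rule is applied.

**Claim 3.** *Some tree rejected by the automaton fits at $x$, with only its root placed at $x$.*

*Proof of Claim.* Removing $\alpha_i$ does not affect the conjuncts of $W$ from other copies. Nor does it affect the conjuncts $\exists s_\gamma.\mathrm{rhs}(\gamma)$ of copy $k$, since $\mathcal H^+$ asserts $U_k$ at $x$. By Claim 2(iii), $G(x)$ therefore follows from $\mathcal T_k\cup\mathcal H^+$, but fails when either $\alpha_1$ or $\alpha_2$ is removed. Thus $G$ is not asserted at $x$, no final state is derived at $x$, and both colours are derived at $x$.

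Induction on derivations and on trees gives the following.

- $Z_i$ is derived at an element iff some partial tree that fits there has a leaf $L$ or $Z_i$.
- Without $\alpha_1$, the same holds for $Z_2$, whereas $Z_1$ is derived iff some fitting partial tree has a leaf $Z_1$.

For the "if" directions, note that every leaf still has a colour and that each colour is passed up to the root.

Hence $Z_2(x)$ survives the removal of $\alpha_1$, and so $Z_1(x)$ does not. No partial tree fitting at $x$ can therefore have a leaf $Z_1$. By symmetry, none has a leaf $Z_2$.

Some partial tree does fit at $x$. Take a smallest one. All its leaves are labelled $L$, and it is rejected because no final state is derived at $x$. If a node other than its root were placed at $x$, then the subtree at that node would be a smaller fitting tree. ◁

The parts of $\mathcal H^+$ that do not come from $\mathcal H$ are attached by roles other than $l$ and $r$. The tree from Claim 3 thus lies within the concepts of $\mathcal H$, and its height is at most their role depth. This proves hardness in (a) and (b). □

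Since P ≠ ExpTime, no polynomial-time algorithm approximates the least size or divergence in case (a) within a factor of $|\mathcal K|^{1-\varepsilon}$. The construction also shows, without any complexity assumption, that optimal hypotheses can be too long to guess.

**Corollary 1.** *There are $\mathcal{EL}$ instances of length polynomial in $k$ that have a CE of size $1$, and in which every such CE has a hypothesis of length at least $2^{2^k}$.*

**Proof.** Take $N=1$. Use an automaton that accepts iff, for one of the first $k$ primes, some branch has a length that is not a positive multiple of that prime. It has polynomial size and rejects some tree. In a rejected tree, all branches have length at least $2^k$, so there are at least $2^{2^k}$ leaves. The placement in Claim 3 uses no loop, and $l\ne r$. Distinct leaves therefore occupy distinct positions in $\mathcal H$. □

**Corollary 2.** *For $\mathcal{EL}$ KBs, concept foils and unrestricted hypotheses, deciding whether a given CE has minimum size (divergence) is ExpTime-complete.*

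**Proof.** Membership follows from Theorem 1. For hardness, use the automaton construction with $N=1$, and let
$$\mathcal J_t=\mathcal K\setminus\{\alpha_1\},\qquad\mathcal H=\{(f\sqcap\exists l.Z_1\sqcap\exists r.L)(x)\}$$
for some $f\in\Gamma$. No state is derived at $x$, and both colours are derived at $x$ only with the help of $\alpha_2$. The other axioms are needed as before. This gives a CE of size and divergence $2$. It is optimal iff the automaton rejects no tree. □

### 4.2 Contrastive Explanations in $\mathcal{ALC}$

**Theorem 2.** *Given an $\mathcal{ALC}$ KB, a CQ $(C(x),D(x))$ and $n\in\mathbb N$, it is NExpTime-complete to decide whether there is a CE of size at most $n$, where hypotheses may contain arbitrary $\mathcal{ALC}$ concepts. The same holds for divergence if $C$ occurs at most once in each ABox assertion. The $\varepsilon$-gap problem is NExpTime-hard for every fixed $0<\varepsilon<1$.*

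The upper bound rests on the following proposition.

**Proposition 1.** *The following problem is in NExpTime. The input consists of $\mathcal{ALC}$ KBs $\mathcal L,\mathcal L_1,\dots,\mathcal L_w$ over a finite signature $\Sigma$, a set $S$ of individuals, and subsets $S_1,\dots,S_w\subseteq S$. The question is whether there are $\mathcal{ALC}$ concepts $E_a$ over $\Sigma$, for $a\in S$, such that*

- *$\mathcal L\cup\{E_a(a)\mid a\in S\}$ is inconsistent, and*
- *$\mathcal L_i\cup\{E_a(a)\mid a\in S_i\}$ is consistent for every $i$.*

**Proof.** A *structure* is a finite interpretation of the concept and role names in $\Sigma$. It is *reduced* if no two distinct elements are bisimilar. The *label* of an element records two things:

- the subconcepts of the input that it satisfies, where all concept names in $\Sigma$ count as subconcepts;
- the input GCIs that are violated at some element reachable from it, including itself.

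The number of labels has an exponential bound $\Lambda$. Bisimilar elements have equal labels. The label of an element is determined by its concept names and by the set of pairs (role, label) of its successors.

A *candidate* is a structure $\mathcal U$ together with maps $g_1,\dots,g_w$ from the individuals to $\mathcal U$. We require that the part reachable from the image of $g_i$ is a model of $\mathcal L_i$ under $g_i$. The elements $g_i(a)$ are the *roots*. Being a candidate depends only on the labels of the roots and the edges between them.

Let $R\supseteq S$ be the set of individuals reachable from $S$ along role assertions of $\mathcal L$. A *match* is a map $h:R\to\mathcal U$ such that:

1. for each $a\in S$, we have $h(a)=g_i(a)$ for some $i$ with $a\in S_i$;
2. $h$ preserves the role assertions of $\mathcal L$ that start in $R$;
3. no label of an element $h(b)$ records a GCI of $\mathcal L$;
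4. $\mathcal L$ has a model in which each $b\in R$ satisfies the same subconcepts as $h(b)$.

**Claim 4.** *The concepts $E_a$ exist iff some reduced candidate has no match.*

*Proof of Claim.* We first show that a reduced candidate has a match iff

$(*)$ $\mathcal L$ has a model in which every $a\in S$ is bisimilar to some $g_i(a)$ with $a\in S_i$.

In such a model, each $b\in R$ is bisimilar to a unique element $h(b)$ of $\mathcal U$, and $h$ is a match. Conversely, given a match, place the model from item 4 beside the part of $\mathcal U$ reachable from $h(R)$. Reinterpret each $b\in R$ as $h(b)$. For each $r(c,b)\in\mathcal L$ with $c\notin R$ and $b\in R$, add an $r$-edge from $c$ to $h(b)$. No subconcept changes its extension, because $c$ already had an $r$-successor satisfying the same subconcepts. This gives $(*)$.

If the concepts exist, take finite models of the $w$ consistent KBs, and factor their disjoint union by bisimilarity. For this candidate, $(*)$ would contradict the required inconsistency.

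Now take a reduced candidate without a match. Let $E_a^j$ be the disjunction, over all $i$ with $a\in S_i$, of the concept that characterizes $g_i(a)$ up to role depth $j$. The consistency requirements hold for every $j$, and $E_a^{j+1}$ implies $E_a^j$.

Suppose that $\mathcal L\cup\{E_a^j(a)\mid a\in S\}$ were consistent for all $j$. Compactness would give an $\omega$-saturated model of all these KBs. In it, each $a\in S$ satisfies the same concepts as one of the finitely many $g_i(a)$ with $a\in S_i$. This yields $(*)$, a contradiction. ◁

A candidate of exponential size can be checked in exponential time: there are exponentially many maps $h$, and item 4 is an $\mathcal{ALC}$ consistency test. It remains to bound the size of the candidate. The difficulty is that shrinking it may make elements bisimilar and thereby create matches. We first construct a supply of pairwise non-bisimilar elements.

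**Claim 5.** *For every $B\geq1$, there is a reduced structure $\mathcal P$ with at most $B\Lambda$ elements such that every realizable label is of one of two kinds.*

- *Rich: $B$ elements of $\mathcal P$ carry it.*
- *Poor: fewer do. In this case, every element of any structure with this label is bisimilar to an element of $\mathcal P$, and all its successors have poor labels.*

*Proof of Claim.* Partition the disjoint union of all structures, taken up to isomorphism, by labels. Repeat the following step for as long as possible. Choose a block $Z$ whose label has fewer than $B$ blocks, a role $r$, and a block $Z'$ such that some but not all members of $Z$ have an $r$-successor in $Z'$. Split $Z$ accordingly. The process ends with at most $B\Lambda$ blocks, each closed under bisimilarity.

Let $\mathcal P$ be the quotient, with an $r$-edge between two blocks whenever there is one between their members. Each block has the label of its members. For subconcepts, this is the usual filtration argument [3]. For GCIs, paths map to paths, and the set of recorded violations can only shrink along an edge. By induction on the splitting steps, bisimilar elements of $\mathcal P$ were never separated. So $\mathcal P$ is reduced.

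Call a label poor if it has fewer than $B$ blocks, and rich otherwise. Suppose that an element with a poor label has an $r$-successor with a rich label $\lambda$. For each of the $B$ blocks of $\lambda$, form a copy of this element in which the $r$-successors labelled $\lambda$ are replaced by a single member of that block. The copies retain the poor label. Since no further split is possible, they lie in $B$ different blocks, a contradiction.

Thus elements with poor labels are closed under successors. As their blocks cannot be split, the quotient map is a bisimulation on them. ◁

**Claim 6.** *If some reduced candidate has no match, then there is such a candidate of exponential size.*

*Proof of Claim.* Let $\mathcal U$ be the candidate and let $m\geq 1$ bound the number of individuals. Take $\mathcal P$ from Claim 5, for a value $B$ to be fixed below. Adding $\mathcal P$ to $\mathcal U$ and reducing again does not change the part reachable from the roots. So we may assume that $\mathcal U$ and $\mathcal P$ have the same poor elements.

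*Step 1: Unfolding.* Let $\mathcal Y$ consist of the poor elements, the pairs $(u,0)$ for rich roots $u$, and the pairs $(u,j)$ for rich $u\in\mathcal U$ and $1\le j\le m$. Let $\pi$ be the projection to $\mathcal U$. Every element inherits its concept names and its label through $\pi$.

Poor elements keep their edges. For $j<m$, an $r$-edge from $u$ to $v$ in $\mathcal U$ gives an $r$-edge from $(u,j)$ to $v$ if $v$ is poor, and to $(v,j+1)$ otherwise. If $u$ and $v$ are rich roots, it also gives an $r$-edge from $(u,0)$ to $(v,0)$. The elements $(u,m)$ have no outgoing edges and are called *open*. The roots of $\mathcal Y$ are the poor roots and the pairs $(u,0)$. Every path from a root to an open element has length at least $m$.

A *congruence* is a bisimulation that respects inherited labels and relates open elements only to themselves. The successors of a non-open $y$ project onto those of $\pi(y)$, and $\mathcal U$ is reduced. Hence congruent elements have the same projection. Factor $\mathcal Y$ by its largest congruence, keeping the name $\mathcal Y$. The map $\pi$ remains a homomorphism, and distances to open elements are unchanged. Every congruence of $\mathcal Y$ is now *trivial*, that is, contained in the identity.

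Give poor and open elements *rank* $0$. The rank of any other element is one more than the largest rank of a successor, or $1$ if it has no successor. If this recursion does not terminate, the rank is $\infty$. Congruences preserve rank, and only roots can have rank above $m$. So at most $\varrho=m+1+wm$ different ranks occur.

*Step 2: Selecting.* Select all poor elements and all roots. Then process the nonzero ranks in decreasing order. At rank $j$, let $X_j$ be the set of selected elements of that rank, and do the following.

- For each $y\in X_j$, select one successor for each combination of role, label and rank that occurs among its successors.
- Let $\nu(y)$ be the set of pairs $(r,z)$ such that $z$ is an $r$-successor of $y$ of finite rank. The distinct members of a family of $|X_j|$ sets can be told apart by at most $|X_j|$ points [4]. Choose such pairs for the sets $\nu(y)$, $y\in X_j$, and select their second components.

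Every newly selected element has rank below $j$. The number of selected rich elements is at most
$$\beta=wm\,(|\Sigma|\Lambda\varrho+2)^{\varrho}.$$
This bound is exponential and does not depend on $B$. We set $B=\beta^2+1$. Let $\mathcal X$ be the substructure induced by the selected elements. Ranks in $\mathcal X$ agree with those in $\mathcal Y$.

The largest congruence of $\mathcal X$ is trivial, as we show by induction on rank, with $\infty$ last. At rank $0$, this holds by the definition of a congruence and because the poor part is reduced. Let $y,y'$ be congruent of rank $j>0$. By induction, they have the same selected successors of finite rank, for each role. Hence $\nu(y)=\nu(y')$. All their successors of infinite rank are selected. Therefore the congruent pairs of rank $j$, together with the identity, form a congruence of $\mathcal Y$. It follows that $y=y'$.

*Step 3: Closing the open elements.* Add the rich elements of $\mathcal P$ to $\mathcal X$, with their edges. For each open $v\in\mathcal X$, choose $f(v)$ independently and uniformly among the $B$ elements of $\mathcal P$ with the label of $v$. Give $v$ the outgoing edges of $f(v)$. Call the result $\mathcal X'$.

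The inherited labels are the true labels in $\mathcal X'$. For subconcepts, this follows by induction on concepts, since each element has the required pairs (role, label) among its successors. Recorded violations only shrink along edges, so every reachable violation is recorded.

Conversely, we show that every recorded violation is reachable. For finite ranks, this follows by induction on rank. For $y$ of infinite rank, lift to $\mathcal Y$ a path from $\pi(y)$ to the violation, stopping at the violation or at the first element of finite rank. All elements of infinite rank on it are selected. If the path stops at an element of finite rank, its predecessor has a selected successor of the same rank and label. The violation is reachable from there.

Consider an open $v$ and a different rich $y\in\mathcal X$, and fix all choices except $f(v)$. Suppose that $v$ and $y$ are bisimilar in $\mathcal X'$. Redirecting to $y$ all edges that enter $v$, and deleting $v$, then preserves the bisimilarity class of every remaining element. The resulting structure does not depend on $f(v)$, and in it $y$ is bisimilar to $f(v)$. Since $\mathcal P$ is reduced, at most one value of $f(v)$ has this property.

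So $v$ and $y$ are bisimilar with probability at most $1/B$. There are at most $\beta^2<B$ such pairs. Hence, for some choice of $f$, no open element is bisimilar to another element of $\mathcal X$. For this choice, bisimilarity in $\mathcal X'$ restricts to a congruence of $\mathcal X$, which is trivial by Step 2.

Factor $\mathcal X'$ by bisimilarity. The result is a reduced candidate with at most $\beta+B\Lambda$ elements. A match in it uses only elements at distance less than $m$ from the roots. These are images of non-open elements of $\mathcal X$, and on these the quotient map is injective and reflects edges. The match thus pulls back to $\mathcal X$, and $\pi$ turns it into a match in $\mathcal U$. Since $\mathcal U$ has no match, neither does the new candidate. ◁

Guessing and checking the candidate of Claim 6 proves the proposition. □

**Proof of Theorem 2.**

**Membership.** Merging concept assertions on the same individual into their conjunction preserves (H1)–(H4). For size, we merge all of them. For divergence, we merge the unlinked ones; the assumption on the ABox ensures that there are only polynomially many linked assertions. Neither operation increases the respective measure. So it suffices to consider
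$$\mathcal H=\mathcal H_0\cup\{E_a(a)\mid a\in S\},$$
where $\mathcal H_0$ has polynomial length.

Guess $\mathcal J_P$, $\mathcal J_t$, $\mathcal H_0$ and $S$. Check that $\mathcal J_P$ is a justification and that the measure is at most $n$, counting each $E_a(a)$ as unlinked. Then apply Proposition 1 to $\mathcal L=\mathcal J_t\cup\mathcal H_0\cup\{\neg D(x)\}$ and the following KBs $\mathcal L_i$:

- $\mathcal K\cup\mathcal H_0$, with $S_i=S$;
- $(\mathcal J_t\setminus\{\alpha\})\cup\mathcal H_0\cup\{\neg D(x)\}$ for each $\alpha\in\mathcal J_t$, with $S_i=S$;
- $\mathcal K\cup(\mathcal H_0\setminus\{h\})\cup\{\neg D(x)\}$ for each $h\in\mathcal H_0$, with $S_i=S$;
- $\mathcal K\cup\mathcal H_0\cup\{\neg D(x)\}$ for each $a\in S$, with $S_i=S\setminus\{a\}$.

These requirements express exactly (H1)–(H4).

**Hardness.** We reduce from succinct 3SAT, which is NExpTime-complete [15, Ch. 20]. A circuit describes a 3-CNF $\varphi$ with $2^m$ clauses, whose variables are indexed by $\{0,1\}^\ell$. We may assume that $\varphi$ has a positive and a negative unit clause, on two additional variables.

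With auxiliary names for the gates, we obtain a Boolean concept $\Phi$ of polynomial length with the following property. Values of $I_1,\dots,I_m$ (a clause), $X_1,\dots,X_\ell$ (a variable) and $\mathit{Pos}$ (a sign) extend to a model of $\Phi$ iff this literal occurs in this clause.

Let $\mathit{End}$ be the conjunction of $\neg A$, for all concept names $A$ of the final KB other than the $X_j$, and of $\forall t.\bot$, for all its role names $t$. Two instances of $\mathit{End}$ that agree on the $X_j$ are bisimilar over the signature of the KB. Define
$$
\begin{aligned}
\mathit{Cell}={}&\Phi\sqcap(\mathit{Pos}\to Y^+)\sqcap(\neg\mathit{Pos}\to Y^-)\sqcap\exists p.\top\sqcap\forall p.\mathit{End}\\
&\sqcap\textstyle\bigsqcap_{j\le\ell}\big((X_j\to\forall p.X_j)\sqcap(\neg X_j\to\forall p.\neg X_j)\big),\\
\Theta={}&\forall r^m.\mathit{Cell}\sqcap\textstyle\bigsqcap_{j\le m}\forall r^{j-1}.\big(\exists r.\forall r^{m-j}.I_j\sqcap\exists r.\forall r^{m-j}.\neg I_j\big).
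\end{aligned}
$$
Choosing one literal from each clause gives a *standard model* of $\Theta$. This is a binary $r$-tree of height $m$ whose leaves, the *cells*, carry the chosen literals. Each cell has one $p$-successor and exactly one of $Y^+,Y^-$.

For $v\in\{0,1\}^\ell$, let $X_v$ be the conjunction that describes $v$, and put
$$\mathit{Clash}=\textstyle\bigsqcup_v\big(\exists r^m.(Y^+\sqcap\exists p.X_v)\sqcap\exists r^m.(Y^-\sqcap\exists p.X_v)\big).$$
This long concept will not occur in the KB. If $\varphi$ is satisfiable, the root of some standard model avoids $\mathit{Clash}$. Otherwise, $\Theta$ implies $\mathit{Clash}$.

For $1\le k\le2N+1$, let the ABox $\mathcal B_k$ consist of $s_k(x,a)$ and two *sides*, one for each sign. The side with sign $\pm$ consists of an $r$-path of length $m$ from $a$ to $b^\pm$, together with $Y^\pm(b^\pm)$ and $p(b^\pm,e)$. The sides share only $a$ and $e$. All individuals except $x$ are private to $\mathcal B_k$. Let $\theta_k$ be the GCI $\neg D\sqsubseteq\forall s_k.\Theta$, and put
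$$
\begin{aligned}
V_0&=\textstyle\bigsqcap_k\forall u.(D\sqcup\forall s_k.\Theta),\\
V&=V_0\sqcap\textstyle\bigsqcap_k\exists s_k.\big(\exists r^m.(Y^+\sqcap\exists p.X_1)\sqcup\exists r^m.(Y^-\sqcap\exists p.\neg X_1)\big),\\
\mathcal K&=\{V\sqsubseteq C\}\cup\textstyle\bigcup_k(\mathcal B_k\cup\{\theta_k\}).
\end{aligned}
$$
The instance is plain, since every GCI mentions $C$.

*The pair $(C(x),D(x))$ is a CQ.* A case distinction on $X_1(e)$ gives $\mathcal K\models C(x)$. To refute $D(x)$, join $x$ by $s_k$-edges to the roots of separate standard models. In each of them, put one cell into both $Y^+$ and $Y^-$, and map both sides of $\mathcal B_k$ onto its branch. Let $C$ hold only at $x$, and let $D$ be empty. Call this model $\mathcal I_0$.

*The only justification for $C(x)$ is $\mathcal K$.* For each $\alpha\in\mathcal K$, we give a model of $\mathcal K\setminus\{\alpha\}$ in which $C$ is empty.

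- For $V\sqsubseteq C$, take $\mathcal I_0$ with $C$ made empty.
- For $\theta_k$, additionally attach to $x$ a new path consisting of a $u$-edge followed by an $s_k$-edge. Then $V$ holds nowhere.
- For $\alpha\in\mathcal B_k$, read the remaining ABox as an interpretation, and let $D$ hold everywhere. Let $X_1$ hold at the element $e$ of $\mathcal B_k$ iff $\alpha$ lies on the positive side. Again $V$ holds nowhere.

*Suppose that $\varphi$ is satisfiable.* Let
$$W=V_0\sqcap\forall u.(\neg V\sqcup C)\sqcap\textstyle\bigsqcap_k\exists s_k.\mathit{Clash},\qquad\mathcal H=\{(D\sqcup\neg W)(x)\},\qquad\mathcal J_t=\mathcal K.$$
Since $\mathcal K\models W(x)$, condition (H1) holds. Condition (H3) holds because $\mathcal K\not\models D(x)$. Adding $x$ to $D$ in $\mathcal I_0$ shows (H4). For (H2), we need a model of $\mathcal K\setminus\{\alpha\}$ in which $x$ satisfies neither $D$ nor $W$.

- For $\theta_k$, attach to $\mathcal I_0$ the path described above.
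- For $V\sqsubseteq C$, make $C$ empty in $\mathcal I_0$ and add a $u$-loop at $x$.
- For $\alpha\in\mathcal B_k$, replace the $k$-th tree of $\mathcal I_0$ by a standard model that avoids $\mathit{Clash}$. It has cells of both signs.

In the last case, we must still interpret the private individuals of $\mathcal B_k$. If $\alpha=s_k(x,a)$, use new elements that are unreachable from $x$. Otherwise, by symmetry, let $\alpha$ lie on the positive side. Map the negative side onto the branch of a $Y^-$-cell. If $\alpha=Y^+(b^+)$, map the positive side onto the same branch. If not, map the part of the positive path that is still reachable from $a$ into the branch of a $Y^+$-cell. Map the rest to new elements unreachable from $x$, with the edges and names they require.

Thus (H2) holds, and by (1) we obtain a CE of size and divergence $1$.

*Suppose that $\varphi$ is unsatisfiable*, and that some CE has a measure of at most $N$. An axiom of $\mathcal K\setminus\mathcal J_t$ belongs to at most one set $\mathcal B_k\cup\{\theta_k\}$. An assertion of $\mathcal H$ mentions private individuals of at most two such sets. By (1), there is therefore a $k$ such that $\mathcal B_k\cup\{\theta_k\}\subseteq\mathcal J_t$ and $\mathcal H$ mentions no private individual of $\mathcal B_k$.

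By (H2), the set $(\mathcal J_t\setminus\{p(b^-,e)\})\cup\mathcal H$ has a model that refutes $D(x)$. In this model, $a$ satisfies $\Theta$ and hence $\mathit{Clash}$. So $r$-paths of length $m$ lead from $a$ to a $Y^+$-cell and to a $Y^-$-cell that have bisimilar $p$-successors.

Add a $p$-edge from the second cell to that successor of the first. This changes the extension of no concept over the signature of $\mathcal K$. Reinterpret the private individuals of $\mathcal B_k$ along the two paths and their common successor. We obtain a model of $\mathcal J_t\cup\mathcal H$ that refutes $D(x)$, contradicting (H1). □

## 5 Concluding Remarks

A smallest contrastive explanation requires a hypothesis that is strong enough to entail the foil, yet weak enough to leave the axioms used for the fact indispensable. In $\mathcal{EL}$, the cost of finding one is governed by the role depth allowed in hypotheses, and ranges from NP through PSpace to ExpTime. In $\mathcal{ALC}$, unrestricted hypotheses make the problem of minimizing size NExpTime-complete. Neither a constant bound on the explanation nor approximation within $|\mathcal K|^{1-\varepsilon}$ avoids these lower bounds.

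*Future Work.* For divergence in $\mathcal{ALC}$, we have not proved membership in NExpTime when an ABox assertion contains many occurrences of the fact concept. There can then be exponentially many linked assertions. It also remains to carry out the same analysis for entity foils, for explanations with conflict sets, and for DLs with inverse roles or number restrictions.
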